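# Counting Near-Minimum Cuts with Size Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition constrained min-cut (PCut) of Qian and Saligrama is the cheapest cut that leaves at least a fraction $\delta$ of the nodes on each side. They optimize it over a short list of candidate cuts. We ask how long a list must be to come close to *every* cut whose value is within a factor $K$ of the optimum. The answer has a threshold, which we locate sharply for large $K$. If we tolerate errors on a fraction $(1+o(1))\,\delta K\log_2K$ of the nodes, then $O_K(\delta^{-\lfloor 2K\rfloor})$ candidates suffice for every connected weighted graph of any size, and this exponent is best possible. If we tolerate only $\delta K\log_2K$, no bounded number suffices. Karger's bound on the number of near-minimum cuts is the special case of a vacuous size constraint. We give applications to small cluster detection and to semi-supervised learning.

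## 1 Introduction

The minimum cut of a similarity graph often just isolates an outlier, while ratio and normalized cuts tend to overlook small clusters. Qian and Saligrama [1] therefore propose PCut, which minimizes the cut value subject to a lower bound $\delta$ on the relative size of each side. Since PCut is NP-hard, they run spectral methods on a fixed grid of graph parameters and keep the best of the resulting candidates. They also detect small clusters by looking for flat spots in the optimal value as $\delta$ varies.

Both uses of PCut presume that it has few good solutions, and that their number does not grow with the number $n$ of nodes. For the ordinary minimum cut, Karger [3] showed that $O_K(n^{\lfloor 2K\rfloor})$ cuts are within a factor $K$ of the optimum. PCut can have exponentially many exact optima, but many of these describe nearly the same clustering. So we ask: *how many essentially different near-optimal solutions can PCut have?* We have not found this question in the literature.

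**Our Contributions:**
We show that Karger's theorem survives the size constraint, with $1/\delta$ in place of $n$, once nearby cuts are identified. We also determine what "nearby" has to mean. Consider the cuts of value at most $K$ times the PCut optimum, and count those that differ pairwise on more than $R\delta n$ nodes.

- If $R\ge K\log_2K+C_0K\sqrt{\log_22K}$, where $C_0$ is an absolute constant, the largest possible count is $\Theta(\delta^{-\lfloor2K\rfloor})$ for fixed $K$ and $R$.
- If $R<K\log_2K+1$ and $\delta$ is small, the count is unbounded.

The upper bound assumes nothing about degrees, weights, spectrum or underlying density. It implies that a labeling can be learned from $m$ random labels with error $O(K\log m/m)$, where $K$ is the ratio of its cut value to the PCut value at $\delta=1/m$. Our results concern the existence of short candidate lists. We do not give an efficient way to find them.

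**Related Work:**
Near-minimum cuts have been counted by random contraction [2] and by tree packing [3]; see [4] for recent refinements. VC-dimension bounds and sample sets for cuts appear in [8,9,10], and error bounds for semi-supervised learning (SSL) in [11,12]. These results measure a cut by its number of edges, or against the unconstrained minimum cut $\lambda$. On neighborhood graphs both measures grow polynomially with $n$, even for the best clustering.

Subspace enumeration [5,6] approximates sparse cuts in Hamming distance by a list whose length is exponential in the number of small eigenvalues. Closest to our method is the work of Arora, Ge and Sinop [7]. They show that $r$ representative nodes nearly determine a vector solution of sparsest cut, provided that sets of size $n/r$ expand better by a factor of order $\sqrt{\log n\log r}$. This gives an algorithm running in time $2^{O(r)}\mathrm{poly}(n)$. Our count is polynomial in $r=1/\delta$ and has no dependence on $n$, and both its exponent and its resolution are sharp.

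Several of our tools are borrowed. The greedy choice of centers follows [13,14], the tree bound uses moat growing [15], and the encoding of a cut by tree edges is from [3]. Comparing two sets with the same trace is the idea behind Haussler's packing lemma [16]. Splitting by random cuts is familiar from hashing and rounding [17,18]. Our induction resembles the sunflower arguments used for cuts in [19].

Section 2 states the problem and gives two extremal examples. Section 3 describes our encoding of cuts, and Section 4 states the main theorems. Section 5 gives applications and Section 6 lists what remains open. The proofs of the theorems are in the Appendix.

## 2 Near-Optimal Solutions of PCut

Let $G=(V,E,w)$ be a connected graph with $n\ge2$ nodes and positive edge weights. The *mass* of $S\subseteq V$ is $\mu(S)=|S|/n$, and the *distance* between two sets is $\mu(S\triangle S')$. We write $w(A,B)$ for the weight of the edges between disjoint sets $A$ and $B$, and $Cut(S)=w(S,V\setminus S)$.

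A set $S$ is *feasible* if $\delta\le\mu(S)\le1-\delta$. Unless stated otherwise $0<\delta\le1/3$, so that feasible sets exist. Define
$$P(\delta)=\min\{Cut(S): S\text{ feasible}\},\qquad \mathcal F_K=\{S\subseteq V: Cut(S)\le K\,P(\delta)\}.$$
The family $\mathcal F_K$ contains every $K$-approximate solution of PCut.

**Definition 1.** A family of sets is *$r$-separated* if any two members are at distance greater than $r$. We let $N(K,\delta,R)$ be the supremum, over all graphs $G$, of the size of an $R\delta$-separated subfamily of $\mathcal F_K$.

A maximal $R\delta$-separated subfamily serves as a candidate list, since every set in $\mathcal F_K$ is within $R\delta$ of one of its members.

### 2.1 Min-Cut and PCut

The classical theory does not bound $N(K,\delta,R)$, for two reasons.

**(1)** Some tolerance is necessary. In the complete graph every set of $\lceil\delta n\rceil$ nodes solves PCut.

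**(2)** Karger's theorem applies to $\mathcal F_K$ with exponent $2KP(\delta)/\lambda$. On a square grid this is of order $K\sqrt{\delta n}$.

### 2.2 Two Extremal Examples

**(A) Parallel paths.** Let $K\ge1$ and $s=\lfloor2K\rfloor$. Join two nodes by $s$ internally disjoint paths with unit weights, each having $t\ge1$ interior nodes. Take $t$ as large as possible subject to $\max(R,1)\,\delta\,(st+2)<1$.

Every nontrivial set is then feasible, $P(\delta)=2$, and distinct sets are more than $R\delta$ apart. Cutting each path once gives $(t+1)^s$ members of $\mathcal F_K$. Hence $N(K,\delta,R)\ge c(K,R)\,\delta^{-s}$ for small $\delta$.

**(B) A small cube.** Let $K\ge 1$, $M=2K\log_2K+2$ and $\delta<1/M$. Take $n=\lceil2^h/(\delta M)\rceil$ nodes. Of these, $2^h$ form a cube $Q=\{0,1\}^h$ with edge weights $(2K-1)2^{-h}$, and the others form a path with unit weights. Join every node of $Q$ to the first node of the path with weight $2^{-h}$.

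We claim that $P(\delta)\ge1$. A cut that splits the path has value at least $1$. Any other feasible cut has a side $A\subseteq Q$ with $x=|A|/2^h\in[1/M,1]$. By the edge-isoperimetric inequality [20], at least $|A|\log_2(2^h/|A|)$ cube edges leave $A$. So
$$Cut(A)\ge(2K-1)\,x\log_2(1/x)+x .$$
The right side is concave and equals $1$ at $x=1$. It is at least $1$ at $x=1/M$, because $M\ge2K$ gives
$$(2K-1)\log_2M+1\ \ge\ 2K\log_2K+2K-\log_2K\ \ge\ M .$$
This proves the claim.

The $h$ half-cubes $\{z\in Q:z_i=1\}$ have cut value $K$, so they lie in $\mathcal F_K$. Their pairwise distance $2^{h-1}/n$ tends to $\delta(K\log_2K+1)$ as $h\to\infty$.

Candidates from outside $\mathcal F_K$ do not help here. By Bessel's inequality, any set is within $(1-\epsilon)2^{h-1}/n$ of at most $\epsilon^{-2}$ half-cubes.

## 3 Our Construction

Let $\mathcal P\subseteq\mathcal F_K$ be a separated family. We bound its size by giving many of its members distinct short codes.

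> **Main Construction: Tree Encoding of $\mathcal P$**
> 1. Define a pseudometric on $V$ from $\mathcal P$, and a radius for each node.
> 2. Select at most $1/\delta$ centers.
> 3. Join the centers by a minimum spanning tree.
> 4. Encode each set by the tree edges that it cuts.

**(1) Radius computation:**
Let $d(u,v)$ be the fraction of members of $\mathcal P$ that separate $u$ from $v$. Put
$$\rho(v)=\min\{x\ge0:\ \mu\{u:d(u,v)\le x\}\ge\delta\}\in[0,1].$$

**(2) Center selection:**
Fix $\theta\in(0,1]$ and scan the nodes in order of increasing $\rho$. Make $v$ a center unless an earlier center lies within $(12/\theta)\rho(v)$ of it. Let $D(v)$ be the $d$-distance from $v$ to the nearest center. For all nodes $v$ and distinct centers $c,c'$ we then have
$$D(v)\le\frac{12}\theta\rho(v),\qquad d(c,c')>\frac{12}\theta\max\{\rho(c),\rho(c')\}. \tag{1}$$
The balls of radius $\rho(c)$ about the centers $c$ are disjoint and have mass at least $\delta$. So there are at most $1/\delta$ centers.

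**(3) Spanning tree:**
Let $\mathcal T$ be a minimum spanning tree of the centers under $d$. Its edges need not be edges of $G$.

**(4) Encoding:**
The *trace* of $S$ is the set of centers in $S$. It is determined by the side of one center and the edges of $\mathcal T$ that $S$ cuts.

**Remark:**
The upper bounds below use only that $\mu$ is a probability measure for which feasible sets exist. In particular they hold when nodes are weighted by degree, as in the normalized cut.

## 4 Analysis

The encoding gives a first bound with explicit dependence on $K$.

**Theorem 1.** *There is an absolute constant $C_1$ such that for all $K\ge1$, $\theta\in(0,1]$ and $R\ge C_1K\theta^{-2}\log_2(2K/\theta)$,*
$$N(K,\delta,R)\le\frac{16}\theta\,\delta^{-\lfloor2(1+\theta)K\rfloor}.$$

The proof has two steps.

1. The tree has length at most $(2+\theta)K$, so many members of $\mathcal P$ cut few of its edges.
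2. Few members share a trace. Otherwise the difference of two of them could be broken cheaply into so many feasible pieces that one piece would beat $P(\delta)$.

Theorem 1 trades the exponent against the resolution. Our main theorem attains the best value of both at once.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following hold for every $K\ge1$.*

*(a) If $R\ge K\log_2K+C_0K\sqrt{\log_22K}$, then $N(K,\delta,R)\le C(K)\,\delta^{-\lfloor2K\rfloor}$ for all $\delta$.*

*(b) For every $R>0$ and all small $\delta$, we have $N(K,\delta,R)\ge c(K,R)\,\delta^{-\lfloor2K\rfloor}$ with $c(K,R)>0$.*

*(c) If $R<K\log_2K+1$ and $\delta<1/(2K\log_2K+2)$, then $N(K,\delta,R)=\infty$.*

Parts (b) and (c) are Examples (A) and (B). For part (a) we first show that a separated family confined to a set of mass $O(\delta)$ has bounded size. The constant in front of $K\log_2K$ comes from this step.

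We then show that if a ball of radius $O(\delta)$ contains many more than $\delta^{-i}$ members, there is a nearby cut of value at most $(K-\frac{i+1}2)P(\delta)$. Theorem 1 says that such cheap cuts are rare, and the two exponents add up to $\lfloor2K\rfloor$.

**PCut and Karger's Theorem:**
Fix $R$ as in part (a) and take $\delta=1/(2Rn)$. Then $P(\delta)=\lambda$ and the whole of $\mathcal F_K$ is $R\delta$-separated. So Theorem 2 contains the bound $O_K(n^{\lfloor2K\rfloor})$ of [3].

## 5 Applications

### 5.1 Small Cluster Detection: Flat Spots

A flat spot alone does not single out a bounded number of clusterings. On the unweighted cube $\{0,1\}^h$, the inequality of [20] shows that $P$ is constant on $[1/4,1/2]$. Yet the $h$ half-cubes are optimal throughout this interval and are at pairwise distance $1/2$.

What matters is how far to the left the flat spot extends. Suppose that $P$ is constant on $[\delta,\alpha]$. Then the optimal solutions for all thresholds in this interval lie in $\mathcal F_1$. By Theorem 2, one list of $O(\delta^{-2})$ cuts approximates all of them to within $C_0\delta$. If we ask only for a list of bounded length, the constant can be made explicit.

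**Proposition 1.** *$N(1,\delta,R)<\infty$ for every $R>4$.*

Flatness is not essential. The optimal solutions at any threshold $\alpha>\delta$ lie in $\mathcal F_K$ for $K=P(\alpha)/P(\delta)$. They therefore have a list of length bounded in terms of $K$ and $\delta$, at resolution $(1+o(1))\,\delta K\log_2K$.

The cube is exactly on the borderline. With $\alpha=1/2$ and $\delta=2^{-j}\ge 2^{-h}$ it has $K=2^{j-1}/j$, and $\delta K\log_2K\to1/2$ as $j\to\infty$.

### 5.2 Semi-Supervised Learning

A learner knows $G$ and sees, for $m\ge3$ independent uniform nodes, whether they belong to an unknown set $S^*$.

**Corollary 1.** *For every $G$ and $K\ge1$ there is a learner whose output $\hat S$ satisfies*
$$\mathbb E\,\mu(\hat S\triangle S^*)=O\!\left(\frac{K\log m}m\right)\quad\text{whenever}\quad Cut(S^*)\le K\,P(1/m).$$
*The implied constant is absolute. If $m>2K\log_2K+2$, no learner has expected error below $(K\log_2K+1)/m$ in the worst case over such $G$ and $S^*$.*

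The two bounds match up to a constant when $K\ge m^{\Omega(1)}$.

For example, the $L\times L$ grid has $P(\delta)\ge\sqrt\delta\,L$ by [21]. Any labeling with cut value $O(L)$ is thus learned with error $O(\log m/\sqrt m)$, uniformly in $L$. Bounds in terms of $Cut(S^*)/\lambda$ give nothing for a straight cut until $m$ is of order $L$.

## 6 Conclusion

Above resolution about $\delta K\log_2K$, the near-optimal solutions of PCut are no more numerous, up to a factor depending on $K$, than the near-minimum cuts of a graph with $1/\delta$ nodes can be. Below it their number is unbounded.

Several questions remain. A window of width $O(K\sqrt{\log 2K})$ separates our two bounds on $R$. For $K=1$ we know only that boundedness begins between $R=1$ and $R=4$. The constant $C(K)$ comes from Ramsey's theorem and is very large. Finally, we have not treated partitions into more than two clusters, or the efficient construction of the lists.

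## Appendix: Proofs of Theorems

Scale the weights so that $P(\delta)=1$. Both $Cut(A\cup B)$ and $Cut(A\triangle B)$ are at most $Cut(A)+Cut(B)$. If $A_1,\dots,A_t$ are disjoint sets of mass at least $\delta$, then
$$t\le1+\sum_jCut(A_j), \tag{2}$$
because for $t\ge2$ each of them is feasible. We first derive the results from the lemmas, and then prove the lemmas.

**Proof of Theorem 1:**
Apply the construction of Section 3 to an $R\delta$-separated family $\mathcal P\subseteq\mathcal F_K$, and let $S$ be uniform in $\mathcal P$.

By Lemma 1, $S$ cuts at most $(2+\theta)K$ edges of $\mathcal T$ in expectation. By Markov's inequality it cuts at most $s'=\lfloor2(1+\theta)K\rfloor$ of them with probability at least $\theta/4$. With $t\le1/\delta$ centers, the number of traces of this kind is at most
$$2\sum_{j\le s'}\binom{t-1}j\le2t^{s'}\le2\delta^{-s'}.$$
It remains to show that $S$ shares its trace with another member with probability at most $\theta/8$, for then $\theta|\mathcal P|/8\le2\delta^{-s'}$.

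Let $S\mapsto S'$ permute each class of equal traces cyclically, so that $S'$ is also uniform. Put $X=S\triangle S'$. If $u\in X$, then $S$ or $S'$ separates $u$ from its nearest center. So (1) gives
$$\Pr[u\in X]\le2D(u)\le24\rho(u)/\theta .$$
In particular $\rho>0$ on $X$. Define
$$g(u)=\sum_vw(u,v)d(u,v),\qquad\Lambda(X)=\sum_{u\in X}g(u)/\rho(u).$$
Since $\sum_ug(u)\le2K$, we have $\mathbb E\Lambda(X)\le48K/\theta$. Hence $\Lambda(X)\le\Lambda_0:=384K/\theta^2$ except with probability $\theta/8$.

Fix such an $X$ and suppose that $x=\mu(X)/\delta\ge1$. Split $X$ as in Lemma 2 by independent uniform members of $\mathcal P$, finishing a part as soon as its mass is at most $2\delta$.

Let $u\in X$. The nodes at $d$-distance less than $\rho(u)$ from $u$ have mass less than $\delta$. The other nodes of $X$ that the first $i$ sets fail to separate from $u$ have expected mass at most $x\delta e^{-i\rho(u)}$. Thus $\Pr[\tau(u)>i]\le\min(1,xe^{-i\rho(u)})$, and summing over $i\ge0$ gives $\mathbb E\tau(u)\le(\ln x+2)/\rho(u)$.

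Lemma 2 with $Z=V$ and $\gamma=2$ now yields
$$x\le3\big(2+2K+\Lambda_0(\ln x+2)\big).$$
So $x=O(\Lambda_0\ln\Lambda_0)$, which is at most $R$ if $C_1$ is large enough. Therefore $\mu(X)\le R\delta$ whenever $\Lambda(X)\le\Lambda_0$. Separation then forces $S'=S$, which means that $S$ is alone in its class. ∎

**Proof of Theorem 2:**
Only (a) remains. Let $R_0$ and $C_2$ be as in Lemma 4 and take $C_0=C_2+70$, so that $R\ge R_0+70K$. Let $\mathcal P\subseteq\mathcal F_K$ be $R\delta$-separated. Put $s=\lfloor2K\rfloor$ and $\theta=(s+1-2K)/(4K)$.

There is $M_*=M_*(K)\ge1$ such that, for $0\le i\le s$, the family $\mathcal F_{K-i/2}$ is covered by at most $(16/\theta)\delta^{-(s-i)}$ balls of radius $M_*\delta$. If $K-i/2\ge1$, this follows from Theorem 1, since $2(1+\theta)(K-i/2)<s-i+1$. Otherwise no member is feasible, and the balls about $\emptyset$ and $V$ suffice.

Put $M_0=0$ and $M_{i+1}=2(M_i+M_*)$. If $(M_{s+1}+1)\delta>1$, then Lemma 4 with $Z=V$ bounds $|\mathcal P|$ in terms of $K$. So assume that $(M_{s+1}+1)\delta\le1$.

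The *level* of $S\in\mathcal P$ is the largest $i\le s$ such that $S$ is within $M_i\delta$ of a member of $\mathcal F_{K-i/2}$. The value $i=0$ always qualifies. The members of level $i$ are covered by at most $(16/\theta)\delta^{-(s-i)}$ balls of radius $(M_i+M_*)\delta$.

Let $\mathcal C$ consist of the members of level $i$ in one such ball. Its diameter is at most $M_{i+1}\delta$. No member of $\mathcal C$ is within $M_{i+1}\delta$ of a set with cut value at most $K-(i+1)/2$. For $i<s$ this holds by the definition of level, and for $i=s$ it holds because that value is negative.

By Lemma 7, $|\mathcal C|=O_K(\delta^{-i})$. Each of the $s+1$ levels therefore has $O_K(\delta^{-s})$ members. ∎

**Proof of Proposition 1:**
Suppose there are arbitrarily large $R\delta$-separated subfamilies of $\mathcal F_1$. Apply Lemma 3 with $\nu=\mu/\delta$, $B=1/\delta$ and $k$ large. Two independent samples are at expected $\nu$-distance $\int2pq\,d\nu\ge(1-1/k)R$.

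Since $pq=pq^2+p^2q$, we may assume that $\int pq^2d\nu\ge(1-1/k)R/4$, after complementing all sets if necessary. For large $k$ this exceeds $1$ by a fixed margin. Then $\int p\,d\mu\ge\delta$, and Jensen's inequality gives $\int p^3d\nu\ge\delta^2$.

By Chebyshev's inequality there are members $S_1,S_2,S_3$ with a common node such that, for each $i$, the nodes lying in $S_i$ only have mass greater than $\delta$. These three private sets are feasible. Also $Cut(S_1\cap S_2\cap S_3)>0$, since $G$ is connected. The four cut values therefore sum to more than $3$.

Now we use the standard three-set inequality. An edge leaving one of the four sets is cut by some $S_i$, and an edge joining two of them is cut by two of the $S_i$. So the sum is at most $\sum_iCut(S_i)\le3$, a contradiction. ∎

**Proof of Corollary 1:**
We may assume $K\le m$. Theorem 1 with $\theta=1$ and $\delta=1/m$ gives a list $\mathcal L$ of at most $16m^{4K}$ sets, one of which is within $r=C_1K\log_2(2K)/m$ of $S^*$. Let $e(T)$ be the number of observed labels that $T$ gets wrong, and let $\hat S$ minimize $e$ over $\mathcal L$.

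For each $T$ we have $\mathbb E\exp(-e(T))\le\exp(-\frac m2\mu(T\triangle S^*))$. Summing over $\mathcal L$ and applying Jensen's inequality gives
$$\tfrac m2\,\mathbb E\mu(\hat S\triangle S^*)\le\ln|\mathcal L|+\mathbb E\,e(\hat S)\le\ln|\mathcal L|+mr=O(K\log m).$$

For the lower bound, take Example (B) with $\delta=1/m$ and let $S^*$ be a random half-cube. Given the sampled nodes and its own coins, the learner has at most $2^m$ possible outputs. All but $2^m\epsilon^{-2}$ half-cubes are farther than $(1-\epsilon)2^{h-1}/n$ from all of these. Let $h\to\infty$ and then $\epsilon\to0$. ∎

**Lemma 1.** *The $d$-length of $\mathcal T$ satisfies $\mathrm{len}(\mathcal T)\le(2+\theta)K$.*

*Proof.* Assume there are at least two centers. For $x>0$, join centers at $d$-distance at most $2x$, and let $\kappa(x)$ be the number of components. Kruskal's algorithm gives $\mathrm{len}(\mathcal T)=2\int_0^\infty(\kappa(x)-1)\,dx$.

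For a component $\Gamma$, let $U_\Gamma=\{v:d(v,\Gamma)\le x\}$. These sets are disjoint. By (1), every center in a component with two or more centers has $\rho\le x$. So $\mu(U_\Gamma)\ge\delta$ unless $\Gamma=\{c\}$ with $\rho(c)>x$. By (2),
$$\kappa(x)-1\le\sum_\Gamma Cut(U_\Gamma)+\#\{c:\rho(c)>x\}.$$

Consider an edge $uv$ of $G$, and put $x^*=(D(u)+D(v)+d(u,v))/2$. Note that $x^*\ge\max(D(u),D(v))$. For $x\ge x^*$ both endpoints lie in the same $U_\Gamma$. The node $u$ lies in no $U_\Gamma$ for $x<D(u)$, and likewise for $v$. So the edge contributes at most
$$w(u,v)\big(2x^*-D(u)-D(v)\big)=w(u,v)d(u,v)$$
to $\int\sum_\Gamma Cut(U_\Gamma)\,dx$. These bounds sum to the average cut value over $\mathcal P$, which is at most $K$.

Thus $\mathrm{len}(\mathcal T)\le2K+2\sum_c\rho(c)$. By (1), each center $c$ meets a tree edge longer than $12\rho(c)/\theta$, so $\sum_c\rho(c)\le\theta\,\mathrm{len}(\mathcal T)/6$. Hence $\mathrm{len}(\mathcal T)\le2K/(1-\theta/3)\le(2+\theta)K$. ∎

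The next lemma concerns a *splitting process*. Let $X\subseteq V$ be fixed, and let $S_1,S_2,\dots$ be independent copies of a random set $S$. Start with the single part $X$. Round $i$ divides each unfinished part $A$ into $A\cap S_i$ and $A\setminus S_i$. A part may be declared *finished* at any time, depending only on the sets drawn so far, and the process may be halted after a fixed round.

Let $\tau(u)$ be the number of rounds applied to the part containing $u$. Put $g(u)=\sum_vw(u,v)\Pr[S\text{ separates }u,v]$, so that $\sum_ug(u)=2\,\mathbb E\,Cut(S)$.

**Lemma 2.** *Let $Z\subseteq V$ and $\gamma>0$. Call a finished part $A$ light if $\mu(A\cap Z)\le\gamma\delta$. Then*
$$\mathbb E\sum_{A\text{ light}}\mu(A\cap Z)\le(1+\gamma)\,\delta\Big(2+Cut(X)+\sum_{u\in X}g(u)\,\mathbb E\tau(u)\Big).$$

*Proof.* Merge the light parts greedily into $t$ groups whose masses in $Z$ lie in $[\delta,(1+\gamma)\delta)$, leaving a remainder whose mass in $Z$ is below $\delta$. By (2), $t\le1+\sum_{A\text{ light}}Cut(A)$. So the total mass in $Z$ is at most $(1+\gamma)\delta\,(2+\sum_{A\text{ light}}Cut(A))$.

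Edges leaving $X$ contribute at most $Cut(X)$ to the last sum. Every other contribution comes from an ordered pair $(u,v)$ with $u\in A$ and $v\in X\setminus A$. Such a pair is separated by some $S_i$ with $i\le\tau(u)$. The event $\{\tau(u)\ge i\}$ is independent of $S_i$, so this has probability at most $\mathbb E\tau(u)\cdot\Pr[S\text{ separates }u,v]$. ∎

**Lemma 3.** *Let $\nu$ be a measure on $V$ of total mass at most $B$. Every family of sets that is large enough in terms of $k$ has $k$ members with the following property. Draw $S_1,\dots,S_j$ independently and uniformly from them, and put $p(v)=\Pr[v\in S_1]$ and $q=1-p$. Consider the cell of nodes that lie in $a$ prescribed sets $S_i$ and outside the other $b=j-a$. Its $\nu$-mass has mean $\int p^aq^b\,d\nu$ and variance at most $jB^2/k$.*

*Proof.* By Ramsey's theorem with $k$ colors, there are $k$ members whose pairwise values $\nu(S\triangle S')$ lie in one interval $[D_0,D_0+B/k]\subseteq[0,B]$. For real numbers $y_S$ with sum zero, we have in $L^2(\nu)$
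$$\Big\|\sum_Sy_S1_S\Big\|^2=-\frac12\sum_{S,S'}y_Sy_{S'}\,\nu(S\triangle S')\le\frac{D_0}2\sum_Sy_S^2+\frac B{2k}\Big(\sum_S|y_S|\Big)^2\le B\sum_Sy_S^2 .$$
Fix a set $W$ and let $y_S$ be $\nu(S\cap W)$ minus its mean. Then
$$\sum_Sy_S^2=\Big\langle\sum_Sy_S1_S,1_W\Big\rangle\le B\Big(\sum_Sy_S^2\Big)^{1/2}.$$
So $\nu(S_1\cap W)$ and $\nu(W\setminus S_1)$ have variance at most $B^2/k$. The Efron–Stein inequality gives the variance bound for a cell. The formula for the mean follows from independence. ∎

**Lemma 4.** *There is an absolute constant $C_2$ such that the following holds with $R_0=K\log_2K+C_2K\sqrt{\log_22K}$. Suppose that $\mu(Z)\le B\delta$, and that any two members of $\mathcal C\subseteq\mathcal F_K$ satisfy $\mu((S\triangle S')\cap Z)>R_0\delta$. Then $|\mathcal C|\le N_0(B)$, a number depending only on $B$.*

*Proof.* Take $C_2\ge3$. We may assume $B>R_0$. Let $\nu=\mu(\cdot\cap Z)/\delta$ and $J=\lceil6B\log_2B\rceil$, and let $k\ge B$ be large in terms of $B$. Suppose that $\mathcal C$ is large enough for Lemma 3, and draw $S,S',S_1,S_2,\dots$ independently from the $k$ members it provides. Put
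$$X=S\triangle S',\qquad\bar R=\mathbb E\nu(X)=\int2pq\,d\nu,\qquad L=\log_2\bar R,\qquad\ell=L+\sqrt L .$$
Then $2\le R_0-1\le\bar R\le B$.

Split $X$ by $S_1,S_2,\dots$ for $J$ rounds. Finish a part at the first round at which it lies inside $a$ and outside $b$ of the sets drawn, with $4ab/(a+b)\ge\ell$. The round $\tau(u)$ at which this rule is first met for $u$, ignoring the cap $J$, is independent of $X$.

*Duration.* Fix $u$ with $0<p<1$; other nodes never lie in $X$. The rule holds once $a\ge\ell/(4q)$ and $b\ge\ell/(4p)$, since then $1/a+1/b\le4/\ell$.

The waiting time for the first condition is negative binomial. Its mean is at most $\ell/(4pq)+1/p$ and its variance is at most $(\ell/4+1)/p^2$. The second condition is symmetric. The expected maximum of the two times is at most the larger mean plus both standard deviations. Since $1/p+1/q=1/(pq)$,
$$4pq\,\mathbb E\tau(u)\le\ell+4+2\sqrt{\ell+4}\le L+10\sqrt L. \tag{3}$$
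By Markov's inequality, the unfinished parts have expected $\nu$-mass at most $\int2pq\,\mathbb E\tau\,d\nu/J\le1$.

*Size of the parts.* The binary entropy satisfies $H_2(x)\ge4x(1-x)$. For a finished pattern and every $p$, it follows that
$$p^aq^b\le2^{-(a+b)H_2(a/(a+b))}\le2^{-\ell}.$$
So the part with this pattern has expected $\nu$-mass at most $\bar R\,2^{-\ell}=2^{-\sqrt L}\le1/\sqrt L$.

This part is a union of two cells of at most $J+2$ samples, so its variance is at most $4(J+2)B^2/k$. There are fewer than $2^{J+1}$ patterns, and $L\le\log_2B$. For large $k$, Chebyshev's inequality shows that with probability at least $1-1/B$ every finished part has $\nu$-mass at most $2/\sqrt L$. The heavier finished parts therefore have expected total $\nu$-mass at most $1$.

*Conclusion.* Apply Lemma 2 with $\gamma=2/\sqrt L$ and average over $X$. Using $\Pr[u\in X]=2pq$, the bound (3) and $\sum_ug(u)\le2K$, we get
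$$\bar R-2\le\Big(1+\frac2{\sqrt L}\Big)\Big(2+2K+K\big(L+10\sqrt L\big)\Big).$$
Hence $\bar R\le K(L+46\sqrt L)$.

Taking logarithms gives $L\le\log_2K+\log_2(47L)$. So $L=O(\log_22K)$, and then $L\le\log_2K+O(\sqrt{\log_22K})$. Therefore
$$R_0-1\le\bar R\le K\log_2K+O\big(K\sqrt{\log_22K}\big),$$
with an absolute implied constant. This is false when $C_2$ is large. ∎

**Lemma 5.** *Let $Y$ be a random set that always satisfies $Cut(Y)\le3K$ and $35K\delta<\mu(Y)\le M\delta$. Then there is a fixed set $W$ with $\mu(W)\le M\delta$ and $\Pr[\mu(Y\cap W)>2\delta]\ge\delta/(2M)$.*

*Proof.* Let $J=\lceil1/\delta\rceil$, let $Y_0,\dots,Y_J$ be independent copies of $Y$, and put $p(u)=\Pr[u\in Y]$. Split $Y_0$ by $Y_1,\dots,Y_J$, finishing in round $j$ the part inside $Y_j$. Then $p(u)\,\mathbb E\tau(u)\le1$.

Apply Lemma 2 with $Z=V$ and $\gamma=2$, and average over $Y_0$. The light parts have expected mass at most $3\delta(2+3K+6K)$. The unfinished part has expected mass $\int p(1-p)^Jd\mu\le\delta$. Together these are at most $34K\delta$.

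So the finished parts heavier than $2\delta$ have expected total mass at least $\delta$, and one exists with probability at least $1/M$. Such a part lies in some $Y_0\cap Y_j$. Thus
$$\Pr[\mu(Y_0\cap Y_1)>2\delta]\ge\frac1{MJ}\ge\frac\delta{2M}.$$
Take for $W$ the best value of $Y_1$. ∎

**Lemma 6.** *Let $Y$ be a random set that always satisfies $Cut(Y)\le3K$ and $\mu(Y)\le M\delta$, and let $0<\eta<1$. Then there is a fixed set $Z$ such that*
$$\mu(Z)\le\eta^{-1}e^{3K/\eta}M\delta,\qquad\Pr[u\in Y]\le\eta\ \text{ for }u\notin Z,\qquad\mathbb E\,w(Y\cap Z,Y\setminus Z)\le\eta .$$

*Proof.* Let $p(u)=\Pr[u\in Y]$ and $Z=\{u:p(u)>\eta e^{-y}\}$, where $y$ is uniform on $[0,3K/\eta]$. The first two properties hold for every $y$.

Consider an edge with $p(u)\ge p(v)>0$. It is cut by $Z$ with probability at most $(\eta/3K)\ln(p(u)/p(v))$. Independently, it lies inside $Y$ with probability at most $p(v)$. Moreover
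$$p(v)\ln\frac{p(u)}{p(v)}\le p(u)-p(v)\le\Pr[Y\text{ separates }u,v].$$
Summing over edges shows that the third property holds on average over $y$, and so for some $y$. ∎

**Lemma 7.** *Let $M\ge1$ with $(M+1)\delta\le1$, and let $i$ be an integer with $0\le i\le2K$. Let $\mathcal C\subseteq\mathcal F_K$ be $(R_0+70K)\delta$-separated with diameter at most $M\delta$, and let $S_0\in\mathcal C$. If $|\mathcal C|>C(K,M)\,\delta^{-i}$, then some set $T$ within $M\delta$ of $S_0$ has $Cut(T)\le K-(i+1)/2$.*

*Proof.* For $S\in\mathcal C$ put $X_S=S\triangle S_0$. Then $\mu(X_S)\le M\delta$ and $Cut(X_S)\le2K$. Every subset of $X_S$ of mass at least $\delta$ is feasible.

*Claim.* For $0\le j\le i$ and every $B$, there is a number $b_j(B)$, depending also on $K$ and $M$, with the following property. Whenever $\mu(Z)\le B\delta$, at most $b_j(B)\,\delta^{-j}$ members $S\in\mathcal C$ satisfy
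$$Cut(X_S\setminus Z)<3(j+1)/4. \tag{4}$$

We prove the Claim by induction on $j$. Any two members with $\mu(X_S\setminus Z)\le35K\delta$ differ inside $Z$ on mass greater than $R_0\delta$. By Lemma 4 there are at most $N_0(B)$ of them.

Let $\mathcal D$ consist of the other members satisfying (4), and write $Y_S=X_S\setminus Z$. For $S\in\mathcal D$ the set $Y_S$ is feasible, so $Cut(Y_S)\ge1$. Hence $\mathcal D$ is empty when $j=0$.

Now let $j\ge1$ and $\mathcal D\ne\emptyset$. Since $3(j+1)/4\le3K$, Lemma 5 applies to $Y_S$ with $S$ uniform in $\mathcal D$. It gives a set $W$ and a subfamily $\mathcal D'$ of size at least $\delta|\mathcal D|/(2M)$ on which $\mu(Y_S\cap W)>2\delta$.

Apply Lemma 6 to $Y_S$ with $S$ uniform in $\mathcal D'$ and $\eta=1/(32M)$, obtaining a set $Z'$. Then
$$\mathbb E\,\mu\big((Y_S\cap W)\setminus Z'\big)\le\delta/32,\qquad\mathbb E\,w(Y_S\cap Z',Y_S\setminus Z')\le1/32 .$$
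By Markov's inequality, at least half the members of $\mathcal D'$ have both $\mu(Y_S\cap Z')>\delta$ and $w(Y_S\cap Z',Y_S\setminus Z')\le1/8$. For these members $Y_S\cap Z'$ is feasible, so
$$Cut(Y_S\setminus Z')=Cut(Y_S)-Cut(Y_S\cap Z')+2w(Y_S\cap Z',Y_S\setminus Z')<\frac{3(j+1)}4-1+\frac14=\frac{3j}4 .$$
This is (4) for $j-1$ and the set $Z\cup Z'$, whose mass is at most $B'\delta$ with $B'=B+\eta^{-1}e^{3K/\eta}M$. By induction $|\mathcal D'|\le2b_{j-1}(B')\delta^{-(j-1)}$. So $b_j(B)=N_0(B)+4Mb_{j-1}(B')$ proves the Claim.

To finish, apply Lemma 6 to $X_S$ with $S$ uniform in $\mathcal C$ and $\eta=1/(48K)$. We obtain a set $Z$ of mass at most $B\delta$, where $B$ depends only on $K$ and $M$. Put
$$Y=X_S\setminus Z,\qquad T=S\triangle Y=S_0\triangle(X_S\cap Z).$$
Then $T$ is within $M\delta$ of $S_0$. Also $Cut(S)=Cut(T)+Cut(Y)-2\omega$, where $\omega$ is the weight of the edges cut by both $T$ and $Y$.

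Such an edge either is cut by $S_0$ and has an endpoint in $Y$, or joins $X_S\cap Z$ to $Y$. Hence $\mathbb E\omega\le2\eta K+\eta\le1/16$, and $\omega\le1/8$ for at least half the members of $\mathcal C$.

If $|\mathcal C|>2b_i(B)\delta^{-i}$, the Claim shows that one of these members has $Cut(Y)\ge3(i+1)/4$. For this member
$$Cut(T)\le K-\frac{3(i+1)}4+\frac14\le K-\frac{i+1}2 .$$
We may therefore take $C(K,M)=2\max_{i\le2K}b_i(B)$. ∎
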